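\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\x{{\bf x}}\def\y{{\bf y}}\def\q{{\bf q}}\def\h{{\bf h}}\def\u{{\bf u}}
\def\mR{{\mathbb R}}\def\mE{{\mathbb E}}\def\mP{{\mathbb P}}
\def\mB{{\mathbb B}}\def\mS{{\mathbb S}}\def\mN{{\mathbb N}}
\def\cP{{\mathcal P}}\def\cQ{{\mathcal Q}}\def\cH{{\mathcal H}}
\def\la{\langle}\def\ra{\rangle}
\def\inj{{\rm inj}}\def\dist{{\rm dist}}\def\tr{{\rm tr}\,}

\begin{document}

\title{Random tensor discrepancy -- extremality and exactness of the negative Hopfield proxy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

Random matrix discrepancy asks for signs that minimize the operator norm of a signed sum of GOE matrices. Stojnic \cite{Sto} recently approximated it by a negative Hopfield proxy, obtained by dropping the rank-one constraint that defines this norm. We ask what is lost in that step, and how the loss depends on the order $p$ of the objects being balanced. We consider $n\sim\alpha d^p$ Gaussian symmetric tensors in dimension $d$, measured in the injective norm.

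Three results hold for every $\alpha\in(0,\infty)$: (i) The negative Hopfield model is extremal. Among convex bodies that contain the origin and have a given mean width, the Euclidean ball is asymptotically the easiest to reach by a signed sum of Gaussian vectors. (ii) For every $p\geq3$ the proxy is exact, and asymptotically optimal signs can be chosen from the Gram matrix of the tensors alone. (iii) For $p=2$ the proxy strictly overestimates the discrepancy. Matrices are thus the only order at which the rank-one constraint matters.

\vspace*{0.15in} \noindent {\bf Index Terms: Tensor discrepancy; Negative Hopfield model; Mean width; Disorder chaos}.

\section{Introduction}

Binary perceptrons and discrepancy problems share one geometric core. One is given $n$ vectors and a convex body, and looks for signs that place the signed sum in the body. For Gaussian vectors, the cube gives the symmetric binary perceptron (SBP), the operator norm ball gives random matrix discrepancy, and the Euclidean ball gives the negative Hopfield model.

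The last two problems were linked in \cite{Sto}. The operator norm is a maximum over rank-one matrices of unit Frobenius norm. Without the rank constraint it becomes the Frobenius norm. After a rescaling that makes the two agree for random signs, one obtains the negative Hopfield \emph{proxy} for matrix discrepancy.

This construction makes sense for tensors of any order $p$. For vectors it changes nothing. As $p$ grows, rank-one tensors form an ever thinner subset of the ambient space, and one might expect the proxy to deteriorate. We ask for which orders it gives the true discrepancy. The answer is that it does so for every order except $p=2$.

\subsection{Relevant prior work}

\noindent\underline{\textbf{\emph{Vector and matrix discrepancy}}} The SBP threshold equals its first moment bound \cite{APZ,PX,ALS}. Random matrix discrepancy was introduced in \cite{KZ}. For $n\sim\alpha d^2$, Maillard \cite{Mai} computed the first moment bound and gave a second moment bound. Algorithms were developed in \cite{CE,KL}. We borrow from \cite{KL} the use of rotational symmetry to turn Frobenius bounds into bounds in another norm. Stojnic \cite{Sto} evaluated the proxy through random duality theory (RDT) and noted that matrix discrepancy is at least one half of it.

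\vspace{.1in}
\noindent\underline{\textbf{\emph{Free energies}}} Variational formulas were recently obtained for the Ising perceptron with bounded row potentials \cite{OAI} and for the positive Hopfield model \cite{CCM,Ali}. Related work on nonconvex spin glasses includes \cite{Mou,CIM}. Sections \ref{sec:dual} and \ref{sec:strong} adapt the methods of this literature: Mourrat's synchronization at contact points \cite{Mou}, which rests on Panchenko's theorem \cite{Pan15}, and the cavity scheme of \cite{ASS}. A formula for the negative Hopfield model comes out along the way, and we use it only as a tool.

\vspace{.1in}
\noindent\underline{\textbf{\emph{Random tensors}}} The injective norm of one Gaussian symmetric tensor is the ground state energy of the spherical $p$-spin model \cite{ABC,Sub}. Its lower deviations have speed at least $d^2$ \cite{HS}. Volumes of tensor norm balls have been estimated up to constant factors per dimension \cite{Gil}. We know of no earlier sharp result on random discrepancy for $p\geq3$. Our analysis of tensors starts from Chatterjee's approach to disorder chaos \cite{Cha}.

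\subsection{Our contributions}

\begin{itemize}
\item Extremality: The negative Hopfield value, divided by the half mean width of the unit ball, bounds the discrepancy in \emph{any} norm from below. Urysohn's volume inequality gives such a bound with the first moment estimate in place of the true Hopfield value. Reaching the true value is what makes an exact answer possible. (See Theorem \ref{thm:ext} and Section \ref{sec:width}.)

\item Exactness for $p\geq3$: We prove disorder chaos at the optimal scale for every temperature and use it to compute the mean width of the injective ball. The lower bound then meets the proxy. (See Theorem \ref{thm:main} and Section \ref{sec:tensor}.)

\item Strictness for $p=2$: At every $\alpha$, a small fraction of the signs can be used to push the spectral edges below the proxy value. (See Section \ref{sec:matrix}.)
\end{itemize}

\section{Mathematical setup formalization}

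\subsection{Optimization and free energy formulations}

Let $\mB^n=\{\pm1/\sqrt n\}^n$, and let $\mS^m$ be the unit sphere of $\mR^m$. Symmetric tensors of order $p$ on $\mR^d$, with the Frobenius inner product $T\cdot T'$ and norm $\|T\|_2$, form a copy of $\mR^m$ with $m=\binom{d+p-1}{p}$. The injective norm is
\[
\|T\|_\inj=\max_{\y\in\mS^d}|T\cdot\y^{\otimes p}| .
\]
Throughout, $G$ is a standard Gaussian vector in $\mR^m$, and $A\in\mR^{m\times n}$ has independent standard Gaussian columns $A_i$. The order $p$ is fixed, and
\[
\frac{n}{d^p}\to\alpha\in(0,\infty),\qquad \frac mn\to b=\frac1{p!\,\alpha}.
\]
The \emph{random tensor discrepancy} is
\[
\kappa_p=\sqrt{\frac2d}\,\min_{\x\in\mB^n}\Big\|\sum_{i=1}^n\x_iA_i\Big\|_\inj .
\]
For $p=2$ this is the usual two-sided matrix discrepancy, normalized so that random signs give $2$. Since $\kappa_p$ is $\sqrt{2/d}$-Lipschitz in $A$, we have $\kappa_p-\mE\kappa_p\to0$ in probability.

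To a potential $V:\mR^m\to[0,\infty)$ we associate the free energy
\[
\Phi(V)=\mE\log\Big(2^{-n}\sum_{\x\in\mB^n}e^{-V(A\x)}\Big).
\]

\subsection{The proxy and its accuracy}

The limit $E_p=\lim_d\mE\|G\|_\inj/\sqrt d$ exists \cite{ABC,Sub}, with $E_1=1$, $E_2=\sqrt2$ and $E_3\approx1.657$. The negative Hopfield value and the proxy are
\begin{equation}\label{eq:proxy}
\xi_h=\lim_{n\to\infty}\frac1{\sqrt n}\min_{\x\in\mB^n}\|A\x\|_2,\qquad
\kappa_{p,-}=E_p\sqrt{2\,p!\,\alpha}\;\xi_h .
\end{equation}
For $p=2$ this is the proxy $2\sqrt{2\alpha}\,\xi_h$ of \cite{Sto}. For a compact convex $K\subset\mR^m$, let $w(K)$ be its half mean width, the average of $\max_{S\in K}S\cdot\u$ over $\u\in\mS^m$. The first theorem does not involve tensors.

\begin{theorem}\label{thm:ext}
Let $m/n\to b\in(0,\infty)$. The limit $\xi_h$ exists in $L^2$ and is a positive constant. For every $\vartheta\in(0,\xi_h)$ there is $c>0$ such that, for all large $n$ and every compact convex $K\ni0$ with $w(K)\leq\vartheta\sqrt n$,
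\[
\mP\big(A\x\in K\mbox{ for some }\x\in\mB^n\big)\leq e^{-cn}.
\]
\end{theorem}

Euclidean balls show that the constant $\xi_h$ cannot be improved.

\begin{corollary}\label{cor:norm}
Take any sequence of norms $\|\cdot\|$ on $\mR^m$. Let $M$ and $M^*$ be the averages over $\mS^m$ of the norm and of its dual. Then
\[
\frac{\xi_h-o(1)}{M^*}\;\leq\;\frac1{\sqrt n}\,\mE\min_{\x\in\mB^n}\|A\x\|\;\leq\;(\xi_h+o(1))\,M .
\]
\end{corollary}

\begin{proof}
The ball of radius $t$ of the norm has $w=tM^*$, so Theorem \ref{thm:ext} gives the lower bound. For the upper bound, choose a minimizer $\x^*$ of $\|A\x\|_2$ as a function of $A^TA$. Left rotations preserve both $A^TA$ and the law of $A$. Hence the direction of $A\x^*$ is uniform and independent of its length, and $\mE\|A\x^*\|=M\,\mE\|A\x^*\|_2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,\infty)$. If $p\geq3$, then $\kappa_p\to\kappa_{p,-}$ in probability. If $p=2$, then
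\[
\frac{3\pi}{16}\,\kappa_{2,-}\leq\liminf_{d\to\infty}\mE\kappa_2\leq\limsup_{d\to\infty}\mE\kappa_2<\kappa_{2,-}.
\]
\end{theorem}

\section{Characterization of discrepancy via mean width}
\label{sec:width}

The proof of Theorem \ref{thm:ext} has three steps:
\begin{enumerate}
\item \emph{Bounding the free energy of a general body by a random dual.}
\item \emph{Showing that the ball maximizes this dual.}
\item \emph{Checking that the dual is tight for the negative Hopfield model.}
\end{enumerate}
We do not assume any of the strong duality statements used in \cite{Sto}.

\subsection{Cascade basics}

Fix $r\geq1$ and $c_l=l/(r+1)$. Let $(v_\gamma)_{\gamma\in\mN^r}$ be the weights of the Ruelle cascade with parameters $c_1,\dots,c_r$. Each vertex $\gamma|l$ of the tree, $0\leq l\leq r$, carries independent standard Gaussian marks. We count $A$ among the marks of the root.

A \emph{cascade system} is a Hamiltonian $H(\x,\omega,\gamma)$ that depends on $\gamma$ only through the marks on the path to $\gamma$. Here $\x$ is uniform on a cube and $\omega$ is an auxiliary standard Gaussian vector. Set $Z=\sum_\gamma v_\gamma\mE_{\x,\omega}e^H$. We write $\la\cdot\ra$ for the Gibbs average and use superscripts for replicas. Let $R=\x^1\cdot\x^2$, and let $J=\gamma^1\wedge\gamma^2$ be the depth of the last common vertex. Define
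\begin{equation}\label{eq:rec}
X_r=\log\mE_{\x,\omega}e^H,\qquad X_{l-1}=\frac1{c_l}\log\mE_le^{c_lX_l},
\end{equation}
where $\mE_l$ integrates the marks at level $l$. We use three standard facts (\cite[Chapters 2 and 4]{Pan13}, \cite[Chapter 14]{Tal}).
\begin{itemize}
\item[(C1)] Given the root marks, $\log Z$ has mean $X_0$, and its variance is bounded in terms of $r$ alone.
\item[(C2)] The law of the array $(\gamma^i\wedge\gamma^j)$ under $\mE\la\cdot\ra$ does not depend on $H$, and $J$ is uniform on $\{0,\dots,r\}$.
\item[(C3)] Let $\tilde\mE$ denote expectation over the marks of one path, reweighted by $\prod_{l=1}^re^{c_l(X_l-X_{l-1})}$. Let $\tilde\mE_j$ be the same expectation conditioned on levels $0,\dots,j$. If a vector observable $Y$ has Gibbs mean $\bar Y$ at fixed $\gamma$, then
\[
\mE\la Y\ra=\tilde\mE\bar Y,\qquad \mE\la Y^1\cdot Y^2\,|\,J=j\ra=\tilde\mE\|\tilde\mE_j\bar Y\|_2^2 .
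\]
\end{itemize}
Let $\cQ_r=\{\q:0\leq\q_0\leq\dots\leq\q_r\leq1\}$. By (C3), the numbers $\bar R_j=\mE\la R\,|\,J=j\ra$ form an element of $\cQ_r$. We also use Chebyshev's association inequality: if $\la\cdot\ra$ is $\la\cdot\ra_0$ reweighted by $e^{-V}$, then
\begin{equation}\label{eq:tilt}
\la f(V)\ra\leq\la f(V)\ra_0\quad\mbox{for nondecreasing }f.
\end{equation}

For $0\leq\q_0\leq\dots\leq\q_r\leq\q_*$ and $\q_{-1}=0$, the \emph{cascade field} with parameters $(\q,\q_*)$ is
\[
\sum_{l=0}^r\sqrt{\q_l-\q_{l-1}}\,z_{\gamma|l}+\sqrt{\q_*-\q_r}\,\omega ,
\]
where the $z_{\gamma|l}$ are marks. Vector fields have independent coordinates of this form. We write $z_\q$ for the field with parameters $(\q,1)$, and $y_\h$ for an independent field with parameters $(\h,\h_r)$. Set
\begin{gather*}
[\h,\q]=\frac1{r+1}\sum_{j=0}^r\h_j\q_j,\qquad
\ell(\h)=\mE\log\sum_\gamma v_\gamma\cosh y_\h-\frac{\h_r}2,\\
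\psi_V(\q)=\mE\log\sum_\gamma v_\gamma\,\mE_\omega e^{-V(z_\q)} .
\end{gather*}

A small perturbation makes $R$ nearly a function of $J$. For $0\leq i,j\leq D$, let $g_{ij}(\x,\gamma)$ be independent centered Gaussian fields with covariances $R^i(J/r)^j$. Each is a weighted sum of independent $i$-spin Hamiltonians along the path to $\gamma$, so adding it to $H$ gives another cascade system. Put $s=n^{1/3}$, let $F(\u)$ be $\mE\log Z$ for $H+s\sum\u_{ij}g_{ij}$, and set
\[
F^\sharp=\max_\u\big(F(\u)-2s^2\|\u-{\bf1}\|_2^2\big).
\]
Jensen's inequality gives $0\leq F(\u)-F(0)\leq s^2\|\u\|_2^2/2$. Thus the maximum is attained, and $F^\sharp=F(0)+o(n)$ for fixed $D$.

\begin{lemma}\label{lem:sync}
For every $r$ there is $D$ such that the following holds for every $C_0$ and all $n\geq n(r,C_0)$. Consider a cascade system on a cube of any dimension. Suppose that the gradient of $H$ in the root marks satisfies $\mE\la\|\nabla H\|_2^2\ra\leq C_0n$ under every perturbed Gibbs measure. Then every maximizer $\u$ has entries in $[1,2]$, and its Gibbs measure satisfies $\mE\la|R-\bar R_J|\ra\leq3/r$.
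\end{lemma}

\begin{proof}
See Appendix \ref{sec:app}.
\end{proof}

\subsection{Determining the random dual}
\label{sec:dual}

\begin{proposition}\label{prop:up}
Fix $\beta>0$, $r$, and $0\leq\h_0\leq\dots\leq\h_r$. Uniformly over compact convex $K\ni0$, the potential $V=\frac\beta2\dist(\cdot,K)^2$ satisfies
\[
\Phi(V)\leq n\,\ell(\h)+\max_{\q\in\cQ_r}\Big(\psi_V(\q)+\frac n2[\h,\q]\Big)+\frac{Cn}{\sqrt r}+o(n),
\]
where $C$ depends only on $\beta$ and $b$.
\end{proposition}

\begin{proof}
For $t\in[0,1]$ and $\q\in\cQ_r$, put $S=\sqrt t\,A\x+\sqrt{1-t}\,z_\q$ and
\[
H=-V(S)+\sqrt{(1-t)n}\;y_\h\cdot\x+\frac{(1-t)n}2\big([\h,\q]-\h_r\big).
\]
Let $F(t,\q,\u)$ be the perturbed free energy and $\Psi(t)=\max_\q F^\sharp(t,\q)$. Up to $o(n)$, the value $\Psi(1)$ is $\Phi(V)$, and $\Psi(0)$ is the sum of the first two terms in the claimed bound.

The gradient of $V$ is Lipschitz, with $\|\nabla V\|_2^2=2\beta V$, and $V(S)\leq\frac\beta2\|S\|_2^2$. If the term $-V(S)$ is removed from $H$, then $S$ is standard Gaussian under $\mE\la\cdot\ra$. Setting $U=\nabla V(S^1)\cdot\nabla V(S^2)/n$, we therefore get from (\ref{eq:tilt})
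\[
\mE\la\|\nabla V(S)\|_2^2\ra\leq\beta^2m,\qquad \mE\la U^2\ra\leq3\beta^4(m/n)^2 .
\]
The first bound verifies the hypothesis of Lemma \ref{lem:sync}.

Each coordinate of $S$ has total variance $1$, so the diagonal terms in Gaussian integration by parts cancel. With (C2) this gives
\[
\partial_tF=-\frac n2\,\mE\la(R-\q_J)(U-\h_J)\ra,\qquad
\partial_{\q_j}F=-\frac{(1-t)n}2\,\mE\la{\bf1}_{J=j}(U-\h_j)\ra .
\]
These expressions extend continuously to the boundary of the parameter set. Hence $\Psi$ is Lipschitz, and for almost every $t<1$ its derivative equals $\partial_tF$ at a maximizer $(\q,\u)$.

The set $\cQ_r$ is convex and contains $\bar R$. Optimality of $\q$ in the direction $\bar R-\q$ gives $\mE\la(\bar R_J-\q_J)(U-\h_J)\ra\geq0$. Also $\mE\la(R-\bar R_J)\h_J\ra=0$. By Cauchy--Schwarz and Lemma \ref{lem:sync},
\[
\Psi'(t)\leq-\frac n2\,\mE\la(R-\bar R_J)U\ra\leq\frac n2\sqrt{\frac6r\,\mE\la U^2\ra}\leq\frac{Cn}{\sqrt r}.
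\]
Integration over $t$ completes the proof.
\end{proof}

\subsection{Handling the random dual}

Fix $\lambda>0$, and write $\psi$ for the functional $\psi_V$ of the scalar potential $\lambda z^2/2$. The recursion (\ref{eq:rec}) is additive over independent coordinates. So the Hopfield potential $V_\lambda=\frac\lambda2\|\cdot\|_2^2$ has $\psi_{V_\lambda}=m\psi$.

\begin{proposition}\label{prop:ball}
Let $\beta=\lambda(\lambda+1)$ and $V=\frac\beta2\dist(\cdot,K)^2$, with $K$ compact and convex. For all $r$ and $\q\in\cQ_r$,
\[
\psi_V(\q)\leq m\,\psi(\q)+\frac{\lambda+1}2\,w(K)^2 .
\]
\end{proposition}

\begin{proof}
Denote the left side by $\phi(K)$. It is rotation invariant and increases with $K$. For two convex bodies, $\dist(S,(1-t)K_0+tK_1)^2$ is jointly convex in $(t,S)$. By Pr\'ekopa's theorem \cite{Pre}, marginals of log-concave functions are log-concave. So if $X(t,S)$ is jointly concave and $c>0$, then $c^{-1}\log\mE e^{cX(t,S+\sigma G)}$ is jointly concave. The same holds for $\mE X(t,S+\sigma G)$. By (\ref{eq:rec}) and (C1), $\phi$ is concave under Minkowski averaging.

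It follows that $\phi(K)\leq\phi(K_j)$ for $K_j=\frac1j\sum_{i\leq j}O_iK$ and any rotations $O_i$. As in Hadwiger's proof of Urysohn's inequality, take the $O_i$ independent and Haar distributed. The support functions of $K_j$ are uniformly Lipschitz, and by the law of large numbers they converge uniformly on $\mS^m$ to $w(K)$. Hence $\phi(K)$ is at most $\phi$ of the centered ball of any radius $w>w(K)$. Finally, by Cauchy--Schwarz,
\[
\frac\beta2(\|S\|_2-w)_+^2\geq\frac\lambda2\|S\|_2^2-\frac{\lambda+1}2w^2 .
\]
Insert this in the definition of $\psi_V$ and let $w\downarrow w(K)$.
\end{proof}

We also need the fact that $\psi$ is concave in $\q$. Let $\zeta(t)=\#\{j:\q_j\leq t\}/(r+1)$ and
\[
\chi(t)=\int_t^1\zeta=\frac1{r+1}\sum_{j=0}^r\big(1-\max(\q_j,t)\big),\qquad a(t)=\frac\lambda{1+\lambda\chi(t)} .
\]
The recursion (\ref{eq:rec}) solves $X_t+\frac12X_{zz}+\frac\zeta2X_z^2=0$ with $X(1,z)=-\lambda z^2/2$. Since $a'=\zeta a^2$, the solution is $-\frac12a(t)z^2-\frac12\int_t^1a$. Thus
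\begin{equation}\label{eq:psi}
\psi(\q)=-\frac12\int_0^1\frac{\lambda\,dt}{1+\lambda\chi(t)} .
\end{equation}
Each $\chi(t)$ is concave in $\q$, so $\psi$ is concave. Also $|\psi|\leq\lambda/2$.

\subsection{Checking strong duality for the proxy}
\label{sec:strong}

Let $\cH_r=\{\h:0\leq\h_0\leq\dots\leq\h_r\leq b\lambda^2\}$ and
\[
\cP_r(\lambda)=\min_{\h\in\cH_r}\max_{\q\in\cQ_r}\Big(\ell(\h)+\frac12[\h,\q]+b\,\psi(\q)\Big).
\]

\begin{proposition}\label{prop:low}
$\displaystyle\liminf_{n\to\infty}\Phi(V_\lambda)/n\geq\limsup_{r\to\infty}\cP_r(\lambda)$.
\end{proposition}

\begin{proof}
Fix an integer $n_0$. Consider the systems $H=-\frac\lambda2\|A\x\|_2^2$ with $n_1$ spins and $m_1=\lceil mn_1/n\rceil$ rows, where $n_1=n,n-n_0,n-2n_0,\dots$ as long as $n_1\geq n^{3/4}$. All are perturbed with the same $s=n^{1/3}$. We bound from below the increment of $F^\sharp$ from one system $(n_1,m_1)$ to the next larger one, $(n_2,m_2)=(n_1+n_0,m_1+m_0)$. For large $n$ we have $|m_0-bn_0|\leq2$. Below, $o(1)$ tends to zero as $n\to\infty$ and then $r\to\infty$, uniformly over the steps.

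Let $\u$ be a maximizer for the smaller system, $\la\cdot\ra$ its Gibbs measure, and $\q=\bar R$. By (\ref{eq:tilt}), Lemma \ref{lem:sync} applies, and $\mE\la|R-\q_J|\ra=o(1)$.

\vspace{.05in}
\noindent\emph{Step 1: replacing fields.} Take a cascade system and a bounded number of fields $z(\x)$ that, given the system, are independent centered Gaussian processes. Suppose each covariance $\Sigma$ satisfies
\[
\mE\big\la|\Sigma(\x^1,\x^2)-a_J|+|\Sigma(\x^1,\x^1)-a_*|\big\ra=o(1)
\]
for some bounded deterministic $0\leq a_0\leq\dots\leq a_r\leq a_*$. Consider finitely many averages $\la\phi(J)f(z(\x^1),z(\x^2))\ra$, with uniform bounds on $\phi$, $f$ and the Lipschitz constant of $f$. Replace the system by the bare cascade ($H=0$) and each field by the cascade field with parameters $(a,a_*)$. Then the expectation of any continuous function of the averages changes by $o(1)$.

Indeed, a joint moment of the averages is an expectation over finitely many replicas. Its integrand is a bounded function of $(\gamma^i\wedge\gamma^j)$ times a bounded function of the covariance matrices with a uniform modulus of continuity. So the claim holds for polynomials by (C2), and in general by Weierstrass approximation.

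\vspace{.05in}
\noindent\emph{Step 2: the overlap of the residuals.} Let $\la\cdot\ra_\q$ be the Gibbs measure of the scalar Hamiltonian $-\lambda z_\q^2/2$, and set
\[
\h_j=b\lambda^2\,\mE\la z_\q^1z_\q^2\,|\,J=j\ra_\q,\qquad \h_*=b\lambda^2\,\mE\la(z_\q^1)^2\ra_\q .
\]
By (C3) and (\ref{eq:tilt}), $0\leq\h_0\leq\dots\leq\h_r\leq\h_*\leq b\lambda^2$. Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
(1+\lambda)\h_*=b\lambda^2+\lambda[\h,\q],\qquad b\,\partial_{\q_j}\psi(\q)=-\frac{\h_j}{2(r+1)} .
\end{equation}
Put $U_{kl}=\lambda^2A\x^k\cdot A\x^l/n_1$. We claim that
\begin{equation}\label{eq:U}
\mE\la(U_{12}-\h_J)^2\ra+\mE\la(U_{11}-\h_*)^2\ra=o(1).
\end{equation}
Write $z_i^k=(A\x^k)_i$. Applying (\ref{eq:tilt}) to one row gives $\mE\la(z_i^1)^8\ra\leq105$. By symmetry between rows, the first term of (\ref{eq:U}) is $\mE\la\Pi\ra+o(1)$, where $\Pi=\prod_{i=1,2}(b\lambda^2z_i^1z_i^2-\h_J)$.

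Let $\la\cdot\ra_-$ be the Gibbs measure without rows $1$ and $2$, and let $\eta^k=\exp(-\frac\lambda2\sum_{i=1,2}(z_i^k)^2)\leq1$. Then
\begin{equation}\label{eq:ratio}
\la\Pi\ra=\la\Pi\,\eta^1\eta^2\ra_-\big/\la\eta^1\ra_-^2 .
\end{equation}
The same identity for $|R-\q_J|$, together with Jensen's inequality over the two rows, gives
\[
\mE\la|R-\q_J|\ra_-\leq e^{2\lambda}\,\mE\la|R-\q_J|\ra=o(1).
\]
So Step 1 applies to the two rows, with parameters $(\q,1)$. Both before and after the replacement, the ratio (\ref{eq:ratio}) is bounded in $L^2$ and $-\mE\log\la\eta^1\ra_-\leq\lambda$. Small denominators can therefore be cut off uniformly, and the replacement changes $\mE\la\Pi\ra$ by $o(1)$.

After the replacement, $\tilde\mE$ is a product over the two rows. By (C3), the conditional mean of $\Pi$ given $J$ factorizes, and it vanishes by the definition of $\h$. The same argument with $\Pi=\prod_{i=1,2}(b\lambda^2(z_i^1)^2-\h_*)$ handles the second term of (\ref{eq:U}).

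\vspace{.05in}
\noindent\emph{Step 3: the increment.} Write a configuration of the larger system as $\x'=(\sqrt{n_1}\,\x,\sigma)/\sqrt{n_2}$ with $\sigma\in\{\pm1\}^{n_0}$. Let $B\in\mR^{m_1\times n_0}$ hold the new columns and $B'\in\mR^{m_0\times n_2}$ the new rows. The unperturbed Hamiltonian changes by
\[
\Delta=\frac{\lambda n_0}{2n_2}\|A\x\|_2^2-\frac{\lambda\sqrt{n_1}}{n_2}\,B\sigma\cdot A\x-\frac\lambda{2n_2}\|B\sigma\|_2^2-\frac\lambda2\|B'\x'\|_2^2 .
\]
Use the same $\u$ in the larger system, which can only lower its value. The overlaps of $\x'$ and $\x$ differ by at most $2n_0/n_2$. By Gaussian interpolation, replacing its perturbation by that of the smaller system costs $O(s^2/n_1)=o(1)$. So the increment of $F^\sharp$ is at least $\mE\log\la\mE_\sigma e^\Delta\ra-o(1)$.

The fields $y_i(\x)=-\lambda B_i\cdot A\x/\sqrt{n_1}$ have covariance $U$. The first $n_1$ columns of $B'$ give fields $z_j(\x)$ with covariance $R$. By (\ref{eq:U}), $\mE\la\mE_\sigma|\Delta-\Delta_0|\ra=o(1)$, where
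\[
\Delta_0=\frac{n_0\h_*}{2\lambda}-\frac{n_0\lambda b}2+\sum_{i\leq n_0}\sigma_iy_i(\x)-\frac\lambda2\sum_{j\leq m_0}z_j(\x)^2 .
\]
Both $\Delta$ and $\Delta_0$ have bounded second moments. For a lower bound we may replace $\Delta$ by $\min(\Delta,L)$. The logarithm of the average is then bounded in $L^2$ by Jensen's inequality. We can thus pass to $\min(\Delta_0,L)$ and apply Step 1, with parameters $(\h,\h_*)$ and $(\q,1)$, at a cost $o(1)$. For the cascade fields, $\mE e^{2\Delta_0}$ is bounded uniformly in $r$, so the truncation is removed as $L\to\infty$. By additivity of (\ref{eq:rec}), the increment is at least
\[
n_0\Big(\frac{\h_*}{2\lambda}-\frac{\lambda b}2+\frac{\h_*}2+\ell(\h)\Big)+m_0\psi(\q)-o(1)
\geq n_0\Big(\ell(\h)+\frac12[\h,\q]+b\,\psi(\q)\Big)-\lambda-o(1).
\]
Here we used the first identity in (\ref{eq:ibp}). By the second identity and the concavity of $\psi$, the point $\q$ maximizes $\frac12[\h,\cdot]+b\psi$ over $\cQ_r$. Hence the increment is at least $n_0\cP_r(\lambda)-\lambda-o(1)$.

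The smallest system has $F^\sharp\geq-o(n)$ by Jensen's inequality. Summing the increments and letting $n\to\infty$, $r\to\infty$ and $n_0\to\infty$, in this order, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ext}]
Proposition \ref{prop:up} with $K=\{0\}$ and $\beta=\lambda$, together with Proposition \ref{prop:low}, shows that $\Phi(V_\lambda)/n$ converges to $\cP(\lambda)=\lim_r\cP_r(\lambda)$. For any $V$,
\[
-\mE\min_\x V(A\x)-n\log2\leq\Phi(V)\leq-\mE\min_\x V(A\x).
\]
Moreover, $\min_\x\|A\x\|_2$ is $1$-Lipschitz in $A$. So the limit in (\ref{eq:proxy}) exists in $L^2$, and
\begin{equation}\label{eq:value}
\xi_h^2=-\lim_{\lambda\to\infty}\frac{2\cP(\lambda)}\lambda,\qquad \cP(\lambda)\leq-\frac\lambda2\,\xi_h^2 .
\end{equation}
A union bound over $\mB^n$ shows that $\xi_h>0$.

Now let $w(K)\leq\vartheta\sqrt n$ and $D_K=\min_\x\dist(A\x,K)$. Take $\beta=\lambda(\lambda+1)$. Apply Propositions \ref{prop:up} and \ref{prop:ball} with the minimizing $\h$, and let $r\to\infty$ after $n$. Uniformly in $K$,
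\[
-\frac\beta{2n}\,\mE D_K^2-\log2\leq-\frac\lambda2\,\xi_h^2+\frac{\lambda+1}2\,\vartheta^2+o(1).
\]
For a large fixed $\lambda$, the right side is below $-1$, so $\mE D_K^2\geq c'n$ with $c'>0$. Since $D_K$ is $1$-Lipschitz in $A$, Gaussian concentration gives $\mP(D_K=0)\leq e^{-cn}$.
\end{proof}

\section{Negative Hopfield model as an exact proxy for $p\geq3$}
\label{sec:tensor}

Corollary \ref{cor:norm} determines the discrepancy up to the factor $MM^*$. We now show that this factor tends to one for the injective norm when $p\geq3$. The dual norm, denoted $\|\cdot\|_*$, is the nuclear norm.

\subsection{Disorder chaos at the optimal scale}

Let $\nu$ be the law of $Y=\pm\y^{\otimes p}$, with a uniform sign and uniform $\y\in\mS^d$. Fix $\beta>0$, put $\bar\beta=\beta\sqrt d$, and set
\[
\varphi(T)=\frac1{\bar\beta}\log\int e^{\bar\beta\,T\cdot Y}\nu(dY).
\]
Let $G^1,G^2$ be standard Gaussian tensors with correlation $t$. Draw $Y^1,Y^2$ independently from the two corresponding Gibbs measures, whose means are $\bar Y^1,\bar Y^2$. Set
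\[
\rho=Y^1\cdot Y^2,\qquad\tilde\rho=(Y^1-\bar Y^1)\cdot(Y^2-\bar Y^2),\qquad\mu_k(t)=\mE\la|\rho|^k\ra .
\]
By the triangle and Jensen inequalities, $\mE\la|\tilde\rho|^k\ra\leq4^k\mu_k(t)$.

\begin{lemma}\label{lem:chaos}
For fixed $p\geq3$, $\beta>0$, $t\in[0,1)$ and $k\in\mN$, one has $\mu_k(t)=O(d^{-pk/2})$.
\end{lemma}

\begin{proof}
At $t=0$, symmetry makes $Y^1,Y^2$ independent with law $\nu$. Then $|\rho|=|\y^1\cdot\y^2|^p$, and the even moments of $\sqrt d\,\y^1\cdot\y^2$ are at most Gaussian. This gives the claim at $t=0$, and also $\mE\la e^{d|\rho|/4}\ra\leq\sqrt2$ there.

Gaussian integration by parts and H\"older's inequality give
\[
\mu_k'(t)=\bar\beta^2\,\mE\la|\rho|^k\tilde\rho\ra\leq4\beta^2d\,\mu_{k+1}(t).
\]
Iterating this bound $L$ times, we obtain
\begin{equation}\label{eq:taylor}
\mu_k(t)\leq\sum_{j<L}\frac{(4\beta^2dt)^j}{j!}\mu_{k+j}(0)+\frac{(4\beta^2dt)^L}{L!}\sup_{t'\leq t}\mu_{k+L}(t').
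\end{equation}
For $t\leq t_0=\min(1/2,1/(32\beta^2))$, let $L\to\infty$. The right side is then at most the value of $\mE\la|\rho|^ke^{d|\rho|/8}\ra$ at $t=0$. By Cauchy--Schwarz, the claim holds on $[0,t_0]$.

For even $k$, $\mu_k(t)=\mE[f(G^1)\cdot f(G^2)]$, where $f$ is the Gibbs mean of $Y^{\otimes k}$. The Hermite expansion of $f$ gives $\mu_k(t)=\sum_ja_jt^j$ with $a_j\geq0$ and $\sum_ja_j\leq1$. By H\"older's inequality,
\[
\mu_k(t')\leq\mu_k(t)^{3/4}\quad\mbox{for }t'\leq t^{3/4}.
\]
Up to here we have followed \cite{Cha}. This interpolation loses a power of $d$, but for $p\geq3$ the loss can be recovered from (\ref{eq:taylor}).

Suppose the claim holds at $t$ for all $k$. For even $k$ and $t'\leq t^{3/4}$, we then have $\mu_k(t')=O(d^{-3pk/8})=O(d^{-9k/8})$. Apply (\ref{eq:taylor}) at such a $t'$, with $L\geq4pk$ and $k+L$ even. Each term of the sum is $O(d^{j-p(k+j)/2})$, and the remainder is $O(d^{-L/8})$. Both are $O(d^{-pk/2})$. So the claim holds on $[0,t^{3/4}]$. The iterates of $t\mapsto t^{3/4}$ started at $t_0$ tend to $1$, which completes the proof.
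\end{proof}

\subsection{Mean width of the injective ball}

We need two deterministic bounds. By Banach's theorem \cite{Ban}, $\|T\|_\inj$ is also the maximum of $T\cdot(\y_1\otimes\dots\otimes\y_p)$ over unit vectors $\y_i$. Each of the $d^{p-1}$ fibers of $T$ thus has length at most $\|T\|_\inj$. This and duality give
\begin{equation}\label{eq:fiber}
\|T\|_2\leq d^{(p-1)/2}\|T\|_\inj,\qquad\|W\|_*\leq d^{(p-1)/2}\|W\|_2 .
\end{equation}

Let $\tau T=\sum_iT(e_i,e_i,\cdot)$ be the partial trace. Its kernel corresponds to the harmonic polynomials of degree $p$ and is irreducible under $O(d)$. Let $P$ be the projection onto $(\ker\tau)^\perp$, which has rank $O(d^{p-2})$. Since $\|\tau T\|_\inj\leq d\|T\|_\inj$, the bound (\ref{eq:fiber}) in order $p-2$ gives $\|\tau T\|_2\leq d^{(p-1)/2}\|T\|_\inj$.

On polynomials, $p(p-1)\tau$ is the Laplacian $\Delta$. If the inner product in degree $k$ is scaled by $k!$, the adjoint of $\Delta$ is multiplication by $\|\y\|_2^2$. The identity $\Delta(\|\y\|_2^2f)=\|\y\|_2^2\Delta f+(2d+4\deg f)f$ then shows that $\Delta\Delta^*\succeq2d$. Hence $\|PT\|_2\leq C_pd^{-1/2}\|\tau T\|_2\leq C_pd^{(p-2)/2}\|T\|_\inj$. By duality,
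\begin{equation}\label{eq:trace}
\|PW\|_*\leq C_p\,d^{(p-2)/2}\|PW\|_2 .
\end{equation}

\begin{proposition}\label{prop:mm}
For $p\geq3$, the injective norm satisfies $MM^*\to1$.
\end{proposition}

\begin{proof}
Cauchy--Schwarz gives $MM^*\geq1$, so it suffices to show that $\mE\|G\|_\inj\,\mE\|G\|_*\leq(1+o(1))m$. We do this by approximating a multiple of $G$ by an average of rank-one tensors. Fix $\beta$ and $t\in(0,1)$, let $G'$ be an independent copy of $G$, and set
\[
\Gamma(G)=\mE_{G'}\nabla\varphi\big(\sqrt t\,G+\sqrt{1-t}\,G'\big).
\]
This is an average of tensors $\pm\y^{\otimes p}$, so $\|\Gamma(G)\|_*\leq1$. It has mean zero by symmetry. Its Hermite expansion is
\[
\Gamma(G)=\Lambda G+W,\qquad\Lambda=\sqrt t\,\mE\nabla^2\varphi(G)\succeq0,
\]
where $W$ collects the terms of degree at least two.

The derivatives $\nabla^2\varphi$ and $\nabla^3\varphi$ are $\bar\beta$ and $\bar\beta^2$ times the second and third central Gibbs moments of $Y$. A Hermite term of degree $j$ contributes $j(j-1)$ times its mean square to $\mE\|\nabla^2\Gamma\|_2^2$. Using Frobenius norms throughout, Lemma \ref{lem:chaos} gives
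\begin{gather*}
2\,\mE\|W\|_2^2\leq\mE\|\nabla^2\Gamma\|_2^2=t^2\bar\beta^4\,\mE\la\tilde\rho^3\ra\leq64\bar\beta^4\mu_3(t)=O(d^{2-3p/2}),\\
\|\Lambda\|_2^2\leq16\bar\beta^2\mu_2(0)=O(d^{1-p}).
\end{gather*}
By (\ref{eq:fiber}), $\mE\|W\|_*=O(d^{(2-p)/4})=o(1)$.

The symmetric operator $\Lambda$ commutes with $O(d)$. The space $\ker\tau$ is irreducible and, for large $d$, has dimension above $m/2$. By Schur's lemma, $\Lambda=c(I-P)+P\Lambda P$ with $c\geq0$, and $\|cP\|_2\leq\|\Lambda\|_2$. Therefore (\ref{eq:trace}) gives
\[
\mE\|\Lambda G-cG\|_*\leq2C_p\,d^{(p-2)/2}\|\Lambda\|_2=O(d^{-1/2}).
\]
Altogether,
\begin{equation}\label{eq:cert}
c\,\mE\|G\|_*\leq1+o(1).
\end{equation}

It remains to bound $c$ from below. We have $\tr P\Lambda P\leq({\rm rank}\,P)^{1/2}\|\Lambda\|_2=o(1)$. Since $\varphi$ is convex with $\varphi(0)=0$,
\[
cm\geq\tr\Lambda-o(1)=\sqrt t\,\mE[G\cdot\nabla\varphi(G)]-o(1)\geq\sqrt t\,\mE\varphi(G)-o(1).
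\]
The function $\y\mapsto T\cdot\y^{\otimes p}$ is $p\|T\|_\inj$-Lipschitz on $\mS^d$, and a cap of radius $\epsilon<1/p$ has measure at least $(\epsilon/3)^d$. Thus
\[
\varphi(T)\geq(1-p\epsilon)\|T\|_\inj-\frac{\sqrt d}\beta\log\frac6\epsilon .
\]
Insert these two bounds in (\ref{eq:cert}), recall that $\mE\|G\|_\inj\sim E_p\sqrt d$, and let $d\to\infty$. Then let $t\to1$, $\beta\to\infty$ and $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} for $p\geq3$]
For every $p$ one has $M\sim E_p\sqrt{d/m}$. So Corollary \ref{cor:norm} reads
\begin{equation}\label{eq:sandwich}
\frac{\kappa_{p,-}-o(1)}{MM^*}\leq\mE\kappa_p\leq\kappa_{p,-}+o(1).
\end{equation}
Proposition \ref{prop:mm} and the concentration of $\kappa_p$ complete the proof.
\end{proof}

\section{Matrix discrepancy -- the exceptional order}
\label{sec:matrix}

\begin{proof}[Proof of Theorem \ref{thm:main} for $p=2$]
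The standard semicircle law has edge $2$ and mean absolute value $8/(3\pi)$. Hence $MM^*\to16/(3\pi)$, and (\ref{eq:sandwich}) gives the lower bound.

For the strict inequality, put $\theta=\kappa_{2,-}/2=\xi_h/\sqrt b$, and let $n'=\lceil(1-\delta)n\rceil$ for a small $\delta>0$. Using only the Gram matrix of the first $n'$ matrices, choose $\x_i=\pm1/\sqrt n$ to minimize $\|\sum_{i\leq n'}\x_iA_i\|_2/\sqrt m$. By Theorem \ref{thm:ext}, this minimum has a limit $\theta_\delta$.

We have $|\theta_\delta^2-\theta^2|\leq\delta$. In one direction, complete the signing with random signs. In the other, delete a uniformly random set of $n-n'$ terms from an optimal full sum. Each operation increases the expected squared Frobenius norm by at most $(\delta+o(1))m$.

The matrix $X=\sqrt{2/d}\sum_{i\leq n'}\x_iA_i$ has a uniform direction. Its spectrum is therefore asymptotically semicircular on $[-2\theta_\delta,2\theta_\delta]$, without outliers. For an odd integer $k$, put $Q=(X/2\theta_\delta)^k$. Then $\|Q\|_2/\sqrt d$ tends to a constant $\eta_k$ that depends only on $k$, and $\eta_k\to0$ as $k\to\infty$. Fix $k$ so large that
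\[
L=\frac2{\eta_k}\sqrt{\frac\alpha\pi}>\frac5\theta .
\]

For $i>n'$, take $\x_i=-{\rm sign}(A_i\cdot Q)/\sqrt n$. This choice does not change the law of the components orthogonal to $Q$. Along $Q/\|Q\|_2$, each term has mean $-\sqrt{2/(\pi n)}$. So, up to an error that vanishes in operator norm, the full normalized sum has the law of
\[
f(X)+\sqrt\delta\,W,\qquad f(x)=x-\delta L\,(x/2\theta_\delta)^k,
\]
where $W=\sqrt{2/d}\,G$ is independent of $X$. For small $\delta$ we have $\theta_\delta\geq\theta/2$ and $f'\geq1/2$ on $[-2\theta_\delta,2\theta_\delta]$.

Let $g\in\mR^d$ be standard Gaussian. The process $\y^TW\y$ on $\mS^d$ has smaller increments than $2g\cdot\y/\sqrt d$. For $z>\lambda_{\max}(f(X))$, the Sudakov--Fernique inequality and completion of the square give
\[
\mE_W\lambda_{\max}\big(f(X)+\sqrt\delta\,W\big)\leq\mE_g\max_{\y\in\mS^d}\Big(\y^Tf(X)\y+2\sqrt{\frac\delta d}\,g\cdot\y\Big)\leq z+\frac\delta d\,\tr(z-f(X))^{-1}.
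\]
Let $d\to\infty$ and then $z\downarrow f(2\theta_\delta)=2\theta_\delta-\delta L$. We have $f(2\theta_\delta)-f(x)\geq(2\theta_\delta-x)/2$, and the semicircular average of $1/(2\theta_\delta-x)$ is $1/\theta_\delta$. By concentration, the largest eigenvalue is asymptotically at most
\[
2\theta_\delta-\delta L+\frac{2\delta}{\theta_\delta}\leq2\theta-\delta\Big(L-\frac5\theta\Big)<2\theta .
\]
Since $f$ is odd, the same bound holds for minus the smallest eigenvalue. The concentration of $\kappa_2$ completes the proof.
\end{proof}

\section{Numerical and algorithmic aspects}

Equations (\ref{eq:proxy}), (\ref{eq:psi}) and (\ref{eq:value}) give a variational formula for the limit of $\kappa_p$ when $p\geq3$. Relative to random signs, the optimal discrepancy is $\xi_h/\sqrt b$, which depends on $p$ and $\alpha$ only through $b$. Numerical work on the proxy therefore carries over to all these orders. For example, \cite[Table 1]{Sto} reports the estimate $\kappa_{2,-}\approx1.0748$ at $b=2.5$. Taking this numerical value as given, $n=d^3/15$ tensors of order three have $\kappa_3\approx1.26$, against $2.34$ for random signs.

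The proof of Corollary \ref{cor:norm} also has an algorithmic consequence. For $p\geq3$, any procedure that reads only $A^TA$ and nearly minimizes $\|A\x\|_2$ is nearly optimal for tensor discrepancy. It never has to evaluate an injective norm. We make no claim that such a procedure can run in polynomial time.

\section{Conclusion}

We determined for which orders the negative Hopfield proxy equals the discrepancy it is meant to approximate. At every load it is exact for all $p\neq2$ and strictly too large for $p=2$. Exactness follows from two facts: the Euclidean ball is extremal among convex bodies of a given mean width, and the injective norm has $MM^*\to1$ once $p\geq3$.

Our argument compares optimal values and says nothing about individual tensors. It leaves open whether, for $p\geq3$, some tensor has a ratio of injective to Frobenius norm that is smaller by a constant factor than that of a Gaussian tensor.

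\begin{thebibliography}{99}
\small
\bibitem{ALS} E. Abbe, S. Li, and A. Sly. Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron. \emph{FOCS}, 2021.
\bibitem{ASS} M. Aizenman, R. Sims, and S. L. Starr. Extended variational principle for the Sherrington-Kirkpatrick spin-glass model. \emph{Phys. Rev. B}, 68, 2003.
\bibitem{Ali} A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, and J.-C. Mourrat. Free energy of the Hopfield model. arXiv:2611.03306.
\bibitem{APZ} B. Aubin, W. Perkins, and L. Zdeborov\'a. Storage capacity in symmetric binary perceptrons. \emph{J. Phys. A}, 52, 2019.
\bibitem{ABC} A. Auffinger, G. Ben Arous, and J. \v{C}ern\'y. Random matrices and complexity of spin glasses. \emph{Comm. Pure Appl. Math.}, 66, 2013.
\bibitem{Ban} S. Banach. \"Uber homogene Polynome in $(L^2)$. \emph{Studia Math.}, 7, 1938.
\bibitem{CCM} F. Camilli, P. Contucci, and E. Mingione. The solution of the Hopfield model with Gaussian patterns. arXiv:2610.32618.
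\bibitem{Cha} S. Chatterjee. Disorder chaos and multiple valleys in spin glasses. arXiv:0907.3381.
\bibitem{CE} A. Y. Chen and A. El Alaoui. Free-probabilistic state evolution and random matrix discrepancy. arXiv:2609.11836.
\bibitem{CIM} H.-B. Chen, V. Issa, and J.-C. Mourrat. Free energy of non-convex multi-species spin glasses with centered Ising spins. Preprint, 2025.
\bibitem{Gil} O. Giladi, J. Prochno, C. Sch\"utt, N. Tomczak-Jaegermann, and E. Werner. On the geometry of projective tensor products. arXiv:1608.08436.
\bibitem{HS} B. Huang and M. Sellke. A constructive proof of the spherical Parisi formula. arXiv:2311.15495.
\bibitem{KL} E. C. K{\i}z{\i}lda\u{g} and S. Li. Stable and online algorithms for random matrix discrepancy. arXiv:2610.01591.
\bibitem{KZ} D. Kunisky and P. Zhang. Average-case matrix discrepancy: asymptotics and online algorithms. Preprint, 2023.
\bibitem{Mai} A. Maillard. Average-case matrix discrepancy: satisfiability bounds. arXiv:2410.17887.
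\bibitem{Mou} J.-C. Mourrat. Nonconvex interactions in mean-field spin glass models. \emph{Probab. Math. Phys.}, 2, 2021.
\bibitem{OAI} OpenAI. The free energy of the Ising random perceptron. Preprint, github.com/openai/math, 2026.
\bibitem{Pan13} D. Panchenko. \emph{The Sherrington-Kirkpatrick Model}. Springer, 2013.
\bibitem{Pan15} D. Panchenko. The free energy in a multi-species Sherrington-Kirkpatrick model. \emph{Ann. Probab.}, 43, 2015.
\bibitem{PX} W. Perkins and C. Xu. Frozen 1-RSB structure of the symmetric Ising perceptron. \emph{STOC}, 2021.
\bibitem{Pre} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34, 1973.
\bibitem{Sto} M. Stojnic. Random matrix discrepancy -- CLuP algorithm and parametric RDT approach. arXiv:2611.18650.
\bibitem{Sub} E. Subag. The complexity of spherical $p$-spin models -- a second moment approach. \emph{Ann. Probab.}, 45, 2017.
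\bibitem{Tal} M. Talagrand. \emph{Mean Field Models for Spin Glasses, Volume II}. Springer, 2011.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:sync}}
\label{sec:app}

The argument follows \cite{Mou}. Let $\u$ be a maximizer. Fix one coordinate $u$ of $\u$, with unit vector $e$ and field $g$. Let $\Sigma_{kl}$ be the covariance of $g$ between replicas $k$ and $l$. Stationarity and integration by parts give $s^2u(1-\mE\la\Sigma_{12}\ra)=4s^2(u-1)$. Since $|\Sigma_{12}|\leq1$, we get $u\in[1,2]$. Maximality also gives
\begin{equation}\label{eq:contact}
F(\u+\epsilon e)+F(\u-\epsilon e)-2F(\u)\leq4s^2\epsilon^2 .
\end{equation}
Letting $\epsilon\to0$ yields $\mE\la(g-\la g\ra)^2\ra\leq4$.

By (C1) and the Gaussian Poincar\'e inequality in the root marks, $\mE|\log Z-F|\leq C\sqrt n$ whenever the perturbation parameters lie in $[0,3]$. Here $C$ depends on $r$, $D$ and $C_0$. Both $\log Z$ and $F$ are convex in $u$, so their derivatives lie between their difference quotients. With (\ref{eq:contact}), for $0<\epsilon\leq1$,
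\[
s\,\mE|\la g\ra-\mE\la g\ra|\leq4s^2\epsilon+3C\sqrt n/\epsilon .
\]
Taking $\epsilon=n^{1/4}/s$ gives $\mE\la|g-\mE\la g\ra|\ra=O(n^{1/4})=o(s)$.

Let $f$ be a function of the two overlap arrays $(\x^i\cdot\x^j)$ and $((\gamma^i\wedge\gamma^j)/r)$ of $k$ replicas, with $|f|\leq1$. Integrating by parts in $\mE\la f\,g(\x^1,\gamma^1)\ra-\mE\la f\ra\,\mE\la g\ra$, we obtain
\begin{equation}\label{eq:gg}
\Big|k\,\mE\la f\,\Sigma_{1,k+1}\ra-\mE\la f\ra\,\mE\la\Sigma_{12}\ra-\sum_{l=2}^k\mE\la f\,\Sigma_{1l}\ra\Big|\leq\frac1D
\end{equation}
for all large $n$. This holds for all $k$ and $f$, and for every covariance $R^i(J/r)^j$ with $i,j\leq D$.

It remains to show that, for $D$ large in terms of $r$, the bounds (\ref{eq:gg}) force $\mE\la|R-\bar R_J|\ra\leq3/r$. Otherwise, take a counterexample for each $D$ and pass to a subsequential limit in law of the two arrays. The limit arrays are positive semidefinite and jointly exchangeable. They satisfy the Ghirlanda--Guerra identities, that is, (\ref{eq:gg}) with zero on the right, for all polynomials in the two overlaps and hence for all bounded measurable functions of them.

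Panchenko's synchronization theorem (\cite[Theorem 4]{Pan15}, see also \cite[Section 5]{Mou}) states that the two overlaps are then almost surely nondecreasing functions of their sum. Consequently, the conditional laws of $R$ given $J=0,\dots,r$ are supported on subintervals of $[-1,1]$ with disjoint interiors. Since $J$ is uniform, the limit satisfies $\mE|R-\bar R_J|\leq2/(r+1)$. This quantity is continuous under convergence in law, because $J$ has a fixed discrete distribution. We have reached a contradiction. \qed

\end{document}
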